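# A short proof of the two-thirds theorem for the primal affine scaling method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Tsuchiya and Muramatsu on the long step affine scaling method. The constraint matrix has full row rank and the method generates an infinite sequence of interior points with bounded objective values; no nondegeneracy is assumed. For a fixed step size $\alpha\le 2/3$, the primal sequence converges to a relative interior point of the optimal primal face, and the dual sequence converges to the analytic center of the optimal dual face. The same argument gives the result of Saigal and Gonzaga that the primal limit is optimal when $\alpha<1$ and $\alpha\le 2q/(3q-1)$, where $q$ is the number of its zero components. The proof needs no determinant formulas, no projection error bound and no prior estimate of the convergence rate.

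**Keywords:** Linear programming, affine scaling, degeneracy, local potential function.

## 1. Introduction

Let $A$ be an $m\times n$ matrix. We study the linear program

$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\ x\ge 0, \tag{LP}$$

and its dual, which maximizes $b^Ty$ subject to $A^Ty+s=c$, $s\ge0$. The following assumptions are in force throughout.

**ASSUMPTION 1.** The rows of $A$ are linearly independent.

**ASSUMPTION 2.** LP has a feasible point $x^0>0$.

**ASSUMPTION 3.** The sequence $\{x^k\}$ generated from $x^0$ by the method of section 2 is infinite, and $\{c^Tx^k\}$ is bounded below.

The boundedness in assumption 3 is automatic when LP has an optimal solution.

The affine scaling method is due to Dikin [2]. Tsuchiya [14] introduced a local potential function to analyze it on degenerate problems. With this function, Dikin [4] proved convergence for step size $1/2$, and Tsuchiya and Muramatsu [15] for all step sizes up to $2/3$. Hall and Vanderbei [6] showed that the dual sequence can fail to converge for every larger step size. Simplified proofs of the two-thirds theorem were given by Monteiro, Tsuchiya and Wang [7] and by Saigal [10], whose proof is the simplest earlier one known to us. Saigal also proved that the primal limit is optimal for step sizes up to $2q/(3q-1)$, and he credits Gonzaga [5] with finding this independently. Barbara [1] has since used similar estimates for a wider family of scalings.

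We reprove both main theorems of [10], numbered 16 and 19 there. We keep Tsuchiya's potential function. We also keep the plan, used in [7, 10, 15], of estimating its decrease by a second order expansion of the logarithm, up to summable errors. The simplification comes from three sources.

1. The dual estimates must be bounded, and so must the ratio of the length of a step to the decrease in the objective. In [10] this takes the Cauchy–Binet formula and an analysis of an ellipsoidal subproblem. Here both bounds come from comparing two iterations with the same sign pattern.

2. The errors caused by the variables with positive limits must be summable. In [10], in parallel with [7], this is derived from linear convergence, a projection error bound and second order estimates of the dual slacks (theorems 7, 11 and 13 there). We express the error through the relative changes of these variables, and its summability is then immediate from the finite length of the primal path.

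3. A single statement about the mean relative decrease of the remaining variables gives both theorems. It needs no case distinction, and the larger step size needs no auxiliary optimization problem.

Apart from calculus and linear algebra, we use only complementary slackness and the arithmetic–geometric mean inequality.

Section 2 describes the method. Section 3 proves the two bounds, and section 4 deduces convergence of the primal sequence. Section 5 separates the variables according to their limits, and section 6 treats the potential function. The two-thirds theorem is proved in section 7, and the result for larger step sizes in section 8.

## 2. Primal affine scaling method

Fix a step size $0<\alpha<1$ and write $X_k=\operatorname{diag}(x^k)$. For $k=0,1,\dots$, the method performs the following steps.

**Step 1.** Compute the dual estimates
$$y^k=(AX_k^2A^T)^{-1}AX_k^2c,\qquad s^k=c-A^Ty^k.$$

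**Step 2.** If $s^k\le0$, stop. (The objective is then constant or unbounded below on the feasible region.)

**Step 3.** Move the fraction $\alpha$ of the way to the boundary:
$$d^k=X_k^2s^k,\qquad t_k=\frac{\alpha}{\max_j x_j^ks_j^k},\qquad x^{k+1}=x^k-t_kd^k.$$

The version in [10] has one more exit, in which it takes a full step and stops. This has no effect on infinite sequences.

We work with the vector $p^k=t_kX_ks^k$ of relative decreases, which satisfies

$$x_j^{k+1}=(1-p_j^k)\,x_j^k,\qquad \max_j p_j^k=\alpha. \tag{1}$$

Step 1 gives $Ad^k=0$, so every $x^k$ is feasible and positive. Since $c-s^k$ lies in the row space of $A$,

$$c^Th=(s^k)^Th\qquad\text{for every } k \text{ and every } h \text{ with } Ah=0. \tag{2}$$

Taking $h=t_kd^k$, and writing $\|\cdot\|$ for the Euclidean norm, we get

$$c^Tx^k-c^Tx^{k+1}=\|p^k\|^2/t_k>0. \tag{3}$$

## 3. Properties of sequences

The first bound below is due to Tseng and Luo [13] and Tsuchiya [14], and the second to Dikin [3] (see also [12, 16]). The use of sign patterns to bound scaled projections goes back to Stewart [11] and O'Leary [9].

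**LEMMA 1.** There is an $M>0$ such that, for all $k$,
$$\|d^k\|_1\le M\,c^Td^k\qquad\text{and}\qquad \|s^k\|_1\le M .$$

*Proof.* The vectors $s^k$ and $d^k$ have the same sign pattern in $\{-,0,+\}^n$. There are finitely many patterns, so there is an $L$ such that every pattern that ever occurs has occurred by iteration $L$. Let $\nu>0$ be the least absolute value of a nonzero entry of $s^0,d^0,\dots,s^L,d^L$. Given $k$, choose $l\le L$ with the same pattern. By (2),

$$c^Td^k=(s^l)^Td^k\ge\nu\|d^k\|_1,\qquad c^Td^l=(s^k)^Td^l\ge\nu\|s^k\|_1 .$$

Take $M=\max\{1,c^Td^0,\dots,c^Td^L\}/\nu$. □

## 4. Convergence of primal sequence

The next result follows from lemma 1 by the usual telescoping argument, as in [10].

**THEOREM 2.** The sequence $\{x^k\}$ converges to a feasible point $x^*$. The numbers $g_k=c^Tx^k-c^Tx^*$ decrease strictly to $0$, and

$$\sum_k\|x^k-x^{k+1}\|_1<\infty,\qquad \|x^k-x^*\|_1\le Mg_k. \tag{4}$$

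*Proof.* Multiplying the first bound of lemma 1 by $t_k$ gives
$$\|x^k-x^{k+1}\|_1\le M(c^Tx^k-c^Tx^{k+1}).$$
By assumption 3 the sum over $k$ is finite, so $\{x^k\}$ converges. Summing from $k$ onward gives the second part of (4). The strict decrease is (3). □

## 5. More on the sequences

Put
$$N=\{j:x_j^*=0\},\qquad B=\{j:x_j^*>0\},\qquad q=|N|.$$
For $j\in B$ the sequence $\{x_j^k\}$ is bounded away from zero, so (1) and (4) give

$$\sum_k|p_j^k|=\sum_k\frac{|x_j^k-x_j^{k+1}|}{x_j^k}<\infty\qquad(j\in B). \tag{5}$$

In particular these $p_j^k$ tend to zero. Hence $q\ge1$, and

$$\max_{j\in N}p_j^k=\alpha\qquad\text{for all large }k. \tag{6}$$

Define

$$\mu_k=\frac1q\sum_{j\in N}p_j^k,\qquad V_k=\sum_{j\in N}(p_j^k-\mu_k)^2,\qquad \rho_k=1-\frac{g_{k+1}}{g_k},\qquad \eta_k=t_kg_k-q\mu_k .$$

Thus $\mu_k\le\alpha$ is the mean relative decrease of the variables in $N$, and $\rho_k\in(0,1)$ is the relative decrease of $g_k$. The number $\eta_k$ is the only error term in the proof.

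**LEMMA 3.** We have $\sum_k|\eta_k|<\infty$. Moreover, for all large $k$:

(a) $\alpha^2\le t_kg_k\le q$ and $\mu_k\ge\alpha^2/(2q)$;

(b) $V_k\le q\mu_k(\rho_k-\mu_k)+|\eta_k|$.

*Proof.* By (2) with $h=x^k-x^*$, we have $t_kg_k=\sum_{j=1}^n p_j^k(1-x_j^*/x_j^k)$. The indices in $N$ contribute $q\mu_k$, so

$$\eta_k=\sum_{j\in B}p_j^k\Big(1-\frac{x_j^*}{x_j^k}\Big).$$

The factors in parentheses are bounded, and (5) gives $\sum_k|\eta_k|<\infty$. Next, by (1) and (3),

$$\alpha^2\le\|p^k\|^2=\rho_k\,t_kg_k=\rho_k(q\mu_k+\eta_k).$$

Part (a) follows because $0<\rho_k<1$, $\mu_k\le\alpha<1$ and $\eta_k\to0$. Part (b) follows because $V_k\le\|p^k\|^2-q\mu_k^2$. □

By lemma 1 and the formula $y^k=(AA^T)^{-1}A(c-s^k)$, the sequence $\{(y^k,s^k)\}$ is bounded. The next lemma tells when its cluster points are optimal.

**LEMMA 4.** Let $\varepsilon\ge0$. Suppose that $(y^k,s^k)\to(y^*,s^*)$ along a subsequence on which $p_j^k\ge\varepsilon$ for all $j\in N$. Then $x^*$ and $(y^*,s^*)$ are optimal for LP and its dual. If $\varepsilon>0$, then $s_N^*>0$, the pair is strictly complementary, and $x^*$ lies in the relative interior of the optimal primal face.

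*Proof.* We have $s_j^k=p_j^k/(t_kx_j^k)$. For $j\in B$, the numerator tends to zero and the denominator to infinity, since $t_k\ge\alpha^2/g_k$. Thus $s_B^*=0$. For $j\in N$ and large $k$, (4) and lemma 3(a) give $t_kx_j^k\le Mt_kg_k\le qM$. Thus $s_j^*\ge\varepsilon/(qM)\ge 0$.

So $(y^*,s^*)$ is dual feasible and complementary to $x^*$, and both are optimal. If $\varepsilon>0$, then $s_N^*>0$, and the optimal primal face consists of the feasible $x$ with $x_N=0$. Since $x_B^*>0$, the point $x^*$ is in its relative interior. □

## 6. Local potential function

The value of Tsuchiya's local potential function [14] at $x^k$ is

$$F_k=\sum_{j\in N}\log\frac{g_k}{x_j^k}.$$

By (4), $F_k\ge-q\log M$. Inequality (8) below is a form of the potential estimate in [7, 10, 15].

**THEOREM 5.** Suppose that $\mu_k\le2(1-\alpha)$ for all large $k$. Then $\mu_k\to\alpha$, $\rho_k\to\alpha$, and $p_j^k\to\alpha$ for every $j\in N$.

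*Proof.* Fix a large $k$ and omit it from $p,\mu,\rho,V,\eta$. For every $z<1$,

$$(1-\mu)\log\frac{1-z}{1-\mu}=\mu-z-\int_\mu^z\frac{\tau-\mu}{1-\tau}\,d\tau=\mu-z-\frac{(z-\mu)^2}{2(1-\xi)} \tag{7}$$

for some $\xi$ between $\mu$ and $z$. The first equality is checked by differentiating in $z$, and the second is the mean value theorem for integrals. By (1) and the definition of $\rho$,

$$F_k-F_{k+1}=\sum_{j\in N}\log\frac{1-p_j}{1-\mu}-q\log\frac{1-\rho}{1-\mu}.$$

Apply (7) with $z=p_j$, where $\xi\le\alpha$, and with $z=\rho$, where $0<\xi<1$. Since $\sum_{j\in N}(\mu-p_j)=0$, we obtain

$$(1-\mu)(F_k-F_{k+1})\ge-\frac{V}{2(1-\alpha)}+q(\rho-\mu)+\frac q2(\rho-\mu)^2. \tag{8}$$

The hypothesis and lemma 3(b) give

$$\frac{V}{2(1-\alpha)}\le\frac V\mu\le q(\rho-\mu)+\frac{|\eta|}{\mu}.$$

Substitute this in (8) and use $\alpha^2/(2q)\le\mu\le\alpha$. With $C=2q/(\alpha^2(1-\alpha))$, the result is

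$$F_k-F_{k+1}\ge\frac q2(\rho_k-\mu_k)^2-C|\eta_k|.$$

Since $\{F_k\}$ is bounded below and $\sum_k|\eta_k|<\infty$, summing over $k$ shows that $\rho_k-\mu_k\to0$. Lemma 3(b) now gives $V_k\to0$, so $p_j^k-\mu_k\to0$ for every $j\in N$. By (6), $\mu_k\to\alpha$, and the other limits follow. □

## 7. Convergence of dual sequence

The *analytic center* of the optimal dual face is the point of that face which maximizes the product of those slacks $s_j$ that do not vanish identically on it. Its existence and uniqueness will come out of the proof of the main theorem.

**THEOREM 6.** Let assumptions 1–3 hold and let $0<\alpha\le2/3$. Then:

1. $x^k\to x^*$, a point in the relative interior of the optimal primal face;
2. $(y^k,s^k)\to(y^*,s^*)$, the analytic center of the optimal dual face;
3. the limits are strictly complementary;
4. $(c^Tx^{k+1}-c^Tx^*)/(c^Tx^k-c^Tx^*)\to1-\alpha$.

*Proof.* Since $\alpha\le2/3$, we have $\mu_k\le\alpha\le2(1-\alpha)$, and theorem 5 applies. Its conclusion $\rho_k\to\alpha$ is part 4.

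Let $(y^*,s^*)$ be any cluster point of the bounded sequence $\{(y^k,s^k)\}$. As $p_j^k\to\alpha$ for $j\in N$, lemma 4 applies with $\varepsilon=\alpha/2$. Hence part 1 holds, and $(y^*,s^*)$ is optimal and strictly complementary to $x^*$. It remains to identify this cluster point.

Let $(y,s)$ be any optimal dual solution. Complementary slackness gives $s_B=0$. Since $s_N^*>0$, the slacks that do not vanish identically on the optimal dual face are exactly those in $N$. Also $g_k=s^T(x^k-x^*)=\sum_{j\in N}s_jx_j^k$. Multiplying by $t_k$ gives, for large $k$,

$$\sum_{j\in N}p_j^k\,\frac{s_j}{s_j^k}=t_kg_k=q\mu_k+\eta_k .$$

Pass to the limit along a subsequence on which $s^k\to s^*$, and divide by $\alpha$:

$$\sum_{j\in N}\frac{s_j}{s_j^*}=q .$$

By the arithmetic–geometric mean inequality, $\prod_{j\in N}s_j\le\prod_{j\in N}s_j^*$, with equality only if $s=s^*$. In that case also $y=y^*$, by assumption 1. So $(y^*,s^*)$ is the unique analytic center. The bounded sequence $\{(y^k,s^k)\}$ therefore has only one cluster point, and converges to it. □

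## 8. Convergence to optimality for larger step size

Theorem 5 also yields the result of Saigal [10] and Gonzaga [5]. Some upper bound on $\alpha$ is needed, since Mascarenhas [8] showed that the method can fail for $\alpha=0.999$.

**THEOREM 7.** Let assumptions 1–3 hold, and let $q$ be the number of zero components of $x^*=\lim_k x^k$. Suppose that $2/3<\alpha<1$ and $\alpha\le2q/(3q-1)$. Then $x^*$ is optimal, and a subsequence of $\{(y^k,s^k)\}$ converges to an optimal dual solution. If $\alpha<2q/(3q-1)$, these solutions are strictly complementary, and $x^*$ lies in the relative interior of the optimal primal face.

*Proof.* There are infinitely many $k$ with $\mu_k>2(1-\alpha)$. Otherwise $\mu_k\le 2(1-\alpha)$ for all large $k$, and theorem 5 would give $\mu_k\to\alpha>2(1-\alpha)$, a contradiction.

No component of $p^k$ exceeds $\alpha$. So for these $k$ and every $j\in N$,

$$p_j^k\ge q\mu_k-(q-1)\alpha>2q-(3q-1)\alpha .$$

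Choose among these $k$ a subsequence on which $(y^k,s^k)$ converges, and apply lemma 4 with $\varepsilon=2q-(3q-1)\alpha\ge0$. □

## References

[1] A. Barbara, An affine scaling method using a class of differential barrier functions, arXiv:1705.07667 (2017).

[2] I.I. Dikin, Iterative solution of problems of linear and quadratic programming, Soviet Mathematics Doklady 8 (1967) 674–675.

[3] I.I. Dikin, On the convergence of an iterative process, Upravlyaemye Sistemi 12 (1974) 54–60 (in Russian).

[4] I.I. Dikin, The convergence of dual variables, Technical Report, Siberian Energy Institute, Irkutsk (1991).

[5] C. Gonzaga, unpublished note (1992), as cited in [10].

[6] L.A. Hall and R.J. Vanderbei, Two-thirds is sharp for affine scaling, Operations Research Letters 13 (1993) 197–201.

[7] R.D.C. Monteiro, T. Tsuchiya and Y. Wang, A simplified global convergence proof of the affine scaling algorithm, Annals of Operations Research 47 (1993) 443–482.

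[8] W.F. Mascarenhas, The affine scaling algorithm fails for stepsize 0.999, SIAM Journal on Optimization 7 (1997) 34–46.

[9] D.P. O'Leary, On bounds for scaled projections and pseudoinverses, Linear Algebra and its Applications 132 (1990) 115–117.

[10] R. Saigal, A simple proof of a primal affine scaling method, Annals of Operations Research 62 (1996) 303–324.

[11] G.W. Stewart, On scaled projections and pseudoinverses, Linear Algebra and its Applications 112 (1989) 189–193.

[12] M.J. Todd, A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, Operations Research 38 (1990) 1006–1018.

[13] P. Tseng and Z.-Q. Luo, On the convergence of the affine-scaling algorithm, Mathematical Programming 56 (1992) 301–319.

[14] T. Tsuchiya, Global convergence of the affine scaling methods for degenerate linear programming problems, Mathematical Programming 52 (1991) 377–404.

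[15] T. Tsuchiya and M. Muramatsu, Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems, SIAM Journal on Optimization 5 (1995) 525–551.

[16] R.J. Vanderbei and J.C. Lagarias, I.I. Dikin's convergence result for the affine-scaling algorithm, Contemporary Mathematics 114 (1990) 109–119.
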